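# The Limits of Capacity-Constrained Online Conformal Risk Control When the Full Set Is Rationed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal risk control (OCRC) uses feedback to steer the long-term risk of prediction sets to a target. When delays are at most $d_{\max}$ and only $K$ pending rounds can be tracked, Wang and Simeone obtained a risk gap of $\mathcal O((d_{\max}/T)^{K/(K+1)})$, so that logarithmic capacity matches unlimited capacity. Their scheme, however, may return the entire label space without restriction. We determine what is achievable when the predictor may leave a given candidate set in only a fraction $\tau$ of the rounds. The candidate set is assumed to meet the target on average, with margin $\gamma$ and bursts of size at most $b$. For $D=d_{\max}+1$, $K\le D/2$, $T\ge D+b$, and small $\gamma+\tau$, we show that the minimax gap, measured over all prefixes of the horizon, has the exact order

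$$\frac1T\left(D+b+\min\left\{\frac{V}{\gamma+\tau},\sqrt{VT}\right\}\right),\qquad V=D\min\left\{\frac1K,\frac{b^2}{K^2}\right\}.$$

The lower bound covers all prediction and tracking policies. At $\gamma=\tau=0$, every capacity that loses feedback yields the rate $T^{-1/2}$, under both arbitrary and stochastic delays, whereas unlimited capacity yields $T^{-1}$. The $1/K^2$ law is attained by tracking consecutive rounds, and it is provably out of reach for the independent proxy delays used so far.

## I. Introduction

### A. Context and Motivation

OCRC enlarges its prediction sets after large losses and shrinks them after small ones [2], [3]. Wang and Simeone [1] studied this mechanism when losses arrive late and only $K$ of them can be awaited at once. Their capacity-aware OCRC (CA-OCRC) suggests that capacity is inexpensive: the exponent of its rate is $K/(K+1)$, and about $\ln(T/d_{\max})$ slots recover the rate of unconstrained OCRC.

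This conclusion relies on the full label space $\mathcal Y$, whose loss is known to be zero without any feedback. In the applications of [1], returning $\mathcal Y$ means flagging every pixel, sweeping every beam, or answering a question with every token sequence. The largest useful output, such as the list produced by a retriever, does fail on some rounds. It can meet the target only on average.

With unlimited capacity this distinction is harmless, since the predictor can count the failures. With limited capacity it must estimate them. This paper quantifies the resulting cost, and thereby shows how far the guarantees of [1] can be improved once uninformative outputs are counted.

### B. Related Work

*1) Delayed Feedback under Capacity Constraints:* Reference [6] analyzed online conformal prediction with fixed delays and unlimited capacity. Ryabchenko, Attias, and Roy [4], [5] introduced tracking capacity and proxy delays for regret minimization. They showed that a constant capacity gives optimal full-information regret under fixed delays, by tracking one random round per batch [4]. Our frames follow their batching idea. The closest work to ours is [1], which gives upper bounds only.

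*2) The Cost of Long-Term Guarantees:* Gui, Barber, and Ma [7] proved that enforcing a realized coverage error of order $T^{-\beta}$, with $\beta>1/2$, forces order $T^\beta$ disagreements with an oracle. Related trade-offs appear in [8], [9], and our summation over disjoint windows parallels an argument of Liu [8]. The costs in [7], [8] come from fluctuations of fully observed losses. The cost identified here concerns the *expected* risk, and it vanishes when all feedback is observed.

*3) Safety on Average:* Lekeufack et al. [10] control risk with an action that is safe on average over a window. We express this property through the burst constraint of Cruz [11]. Yeh et al. [12] study comparators that are unsafe in a limited number of rounds. Both [10] and [12] assume complete feedback.

Our proofs also draw on cluster sampling [13], Kingman's martingale bound for queues [14], and unbalanced Haar bases [15]. The difficulty of estimating without bias under a sign constraint, which drives our lower bound, is studied in [16].

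### C. Main Contributions

- **Lower bound:** We bound the risk gap of every policy from below (Theorem 2). The policy may randomize, evict adaptively, and know all parameters.
- **Matching scheme:** Frame-based OCRC attains this bound up to a constant factor for $K\le D/2$ (Theorem 1). It never evicts, and it needs neither $T$ nor $\gamma$.
- **Scaling laws:** Over long horizons, the capacity needed to match unlimited tracking is governed by $\min\{1/g,\,b/\sqrt g\}$, where $g=\gamma+\tau$ (Corollary 1). Independent proxy delays lose a factor of order up to $K$, whatever the threshold update (Proposition 1).
- **Stochastic delays:** The $T^{-1/2}$ barrier holds for every bounded delay distribution under which the capacity can be exceeded (Theorem 3).

### D. Organization

Sec. II states the problem and Sec. III recalls the known guarantees. Sec. IV describes the scheme. Secs. V and VI treat arbitrary and stochastic delays, and Sec. VII concludes. Proofs are in the appendices.

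## II. Problem Formulation

### A. Setting

We use the protocol of [1]. A data sequence $(X_t,Y_t)_{t=1}^T$ is fixed in advance. In round $t$, the predictor sees $X_t$, outputs $\mathcal C_t\subseteq\mathcal Y$, and incurs the loss $L_t=\mathcal L(\mathcal C_t,Y_t)\in[0,1]$. We have $\mathcal L(\mathcal Y,y)=0$ and $\mathcal L(\emptyset,y)=1$. Scores $S_t(X_t,y)\in[0,B]$ are available, with $B>0$, and the target risk is $\alpha\in(0,1)$.

After predicting, the predictor may evict tracked rounds and admit round $t$. The resulting tracking set $\mathcal K_t^+$ must have at most $K\ge1$ elements. The loss $L_t$ is revealed at the end of round $t+d_t$ if and only if $t\in\mathcal K^+_{t+d_t}$, and its slot is then freed. A skipped or evicted round cannot be admitted later.

To this protocol we add a *candidate set* $\hat{\mathcal Y}_t\subseteq\mathcal Y$, known in round $t$, which is the largest output deemed useful. Round $t$ is a *fallback* if $\mathcal C_t\not\subseteq\hat{\mathcal Y}_t$. The excess loss of the candidate set is

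$$x_t=\mathcal L(\hat{\mathcal Y}_t,Y_t)-\alpha\in[-\alpha,1-\alpha].$$

**Assumption 1.** For a burst size $b\ge0$ and a margin $\gamma\in[0,\alpha]$, every interval $I$ of rounds satisfies

$$\sum_{t\in I}x_t\le b-\gamma|I|. \tag{1}$$

We call such sequences *admissible*. The setting of [1] is the case $\hat{\mathcal Y}_t=\mathcal Y$, with $b=0$ and $\gamma=\alpha$.

Our upper bound holds for every task. The lower bounds use the following one, a simplified form of the question answering task in [1].

**Example 1.** Let $\mathcal Y=\{*\}\cup[0,1]$, and let the inputs be constant. The only candidate is $*$, which has score $0$. All other labels have score $B$. The loss $\mathcal L(\mathcal C,y)$ is $0$ if $y\in\mathcal C$, is $y$ if $y\notin\mathcal C$ and $*\in\mathcal C$, and is $1$ otherwise. The labels $Y_t=\alpha+x_t$ realize any sequence in $[-\alpha,1-\alpha]^T$.

### B. Delay Models

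**Assumption 2.** The delays lie in $\{0,\dots,d_{\max}\}$ for a known $d_{\max}$, and one of the following holds.

(a) *Arbitrary delays:* They are fixed in advance.

(b) *Stochastic delays:* They are i.i.d., with survival function $G(a)=\Pr[d_t\ge a]$.

### C. Design Goal

A policy has *fallback budget* $\tau\in[0,1]$ if its expected number of fallbacks is at most $\tau T$ on every admissible sequence. Empty sets are unrestricted. We consider the criterion of [1] and its version over all prefixes:

$$\mathrm{RiskGap}(T)=\frac1T\left|\mathbb E\sum_{t=1}^T(L_t-\alpha)\right|,\qquad \mathrm{PeakGap}(T)=\max_{t\le T}\frac tT\,\mathrm{RiskGap}(t).$$

The second criterion prevents a predictor from staying below the target and settling the balance with empty sets just before a known horizon.

Throughout, we write $D=d_{\max}+1$ and $g=\gamma+\tau$, and we define

$$V=\begin{cases}D\min\{1/K,\;b^2/K^2\},&K<D,\\0,&K\ge D,\end{cases}\qquad H(u)=\min\left\{\frac ug,\sqrt{uT}\right\}. \tag{2}$$

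For $g=0$, we set $H(u)=\sqrt{uT}$. Note that $H(au)\ge aH(u)$ for $a\in[0,1]$.

## III. Background: Capacity-Aware OCRC

CA-OCRC draws i.i.d. proxy delays $\bar d_t\in\{-1,\dots,d_{\max}\}$ with survival function $F$, and it does not track round $t$ beyond round $t+\bar d_t$. For arbitrary delays, it requires $\sum_{a=1}^{d_{\max}}F(a)\le K$. We call any policy with these properties a *proxy-delay policy*.

For $1\le K\le d_{\max}\le T$, learning rate $\eta$, and an optimized $F$, Corollary 1 of [1] states that

$$\mathrm{RiskGap}(T)\le\frac B{\eta T}+(2e+1)\left(\frac{d_{\max}}T\right)^{K/(K+1)}.$$

Applying Theorem 1 of [1] to each prefix gives the same bound on $\mathrm{PeakGap}(T)$.

No lower bound can accompany this result unless the outputs are restricted. Indeed, returning $\emptyset$ with probability $\alpha$ and $\mathcal Y$ otherwise gives a zero gap without any feedback, a well-known degeneracy [17]. The fallback budget excludes this solution.

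## IV. Frame-Based OCRC

Frame-based OCRC (F-OCRC) splits time into frames $I_j=\{(j-1)D+1,\dots,jD\}$. All random draws below are independent.

### A. Tracking Policy

Suppose that $K<D$, and let $k=\max\{1,\lfloor K/2\rfloor\}$. In frame $j$, F-OCRC draws a set $\mathcal M_j\subseteq I_j$ of $k$ rounds in one of two ways.

- *Scattered tracking* ($b^2\ge K$): $\mathcal M_j$ is a uniformly random subset.
- *Clustered tracking* ($b^2<K$): $\mathcal M_j$ consists of $k$ cyclically consecutive rounds of $I_j$, with a uniformly random start.

If $K\ge2$, set $a_j=1$. If $K=1$, set $a_j=4\chi_j(1-\chi_{j+1})$, where $\chi_1,\chi_2,\dots$ are fair bits. Round $t\in I_j$ has weight

$$w_t=a_j\frac Dk\mathbb 1\{t\in\mathcal M_j\},$$

and it is tracked until its feedback arrives if $w_t>0$. If $K\ge D$, every round is tracked and $w_t=1$.

All feedback of frame $j$ arrives before frame $j+2$ starts. Hence at most $2k\le K$ slots are used when $2\le K<D$. When $K=1<D$, no two consecutive frames admit a round, so one slot suffices.

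### B. Threshold Update

F-OCRC uses one threshold per frame. Starting from $r_1=r_2=0$, it sets

$$r_{j+2}=r_{j+1}+\eta\Lambda_j,\qquad \Lambda_j=\sum_{t\in I_j}w_t(L_t-\alpha).$$

It also draws $\zeta_j\sim\mathrm{Bernoulli}(\tau)$. If $r_j\ge B$ and $\zeta_j=1$, it outputs $\mathcal Y$ throughout frame $j$. Otherwise it outputs $\{y\in\hat{\mathcal Y}_t:S_t(X_t,y)\le r_j\}$. Each round is thus a fallback with probability at most $\tau$.

## V. Theoretical Results under Arbitrary Delays

### A. Risk Guarantee

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, F-OCRC satisfies

$$\mathrm{PeakGap}(T)\le\frac B{\eta T}+\frac bT+\frac C\alpha\cdot\frac{D+H(V)}T$$

for a universal constant $C$.

*Proof.* See Appendix A.

For $K\ge D$, the gap is $\mathcal O(1/T)$ even with no margin and no fallbacks. The term $H(V)$ is therefore the cost of limited capacity, and $V$ is the sampling variance per round. Clustering helps because the fluctuating part of $k$ consecutive losses sums to $\mathcal O(b)$, whereas that of $k$ scattered losses can have order $\sqrt k$.

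### B. Lower Bound

**Theorem 2 (Lower bound).** There is a constant $c>0$, depending only on $\alpha$, with the following property. Consider Example 1 with $d_t=d_{\max}$ for all $t$, let $g\le c$, and set $\kappa=(1-K/D)_+$. Every policy with fallback budget $\tau$ satisfies

$$\mathrm{PeakGap}(T)\ge c\min\left\{1,\frac{D+b+H(\kappa V)}T\right\} \tag{3}$$

on some admissible sequence. If, in addition, $\gamma=0$ and $c\kappa VT\ge D^2$, then on some admissible sequence

$$\mathrm{RiskGap}(T)\ge c\sqrt{\kappa V/T}-\tau. \tag{4}$$

*Proof.* See Appendices B and C.

Sampling noise can be made to have zero mean, so it is not evident that it should affect the expected risk. It does so because corrections are one-sided. A predictor that returns the candidate set can raise its risk, but it cannot lower it without a fallback. Its correction is thus a nonnegative estimator of the available slack, and such an estimator is biased when the slack is close to zero.

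### C. Scaling Law

Let $\Delta^\star(T)$ be the smallest worst-case value of $\mathrm{PeakGap}(T)$ attainable in Example 1 with budget $\tau$.

**Corollary 1.** Under Assumption 2(a), let $g\le c$ and $T\ge D+b$. If $K\le D/2$ or $K\ge D$, then

$$\Delta^\star(T)=\Theta\left(\frac{D+b+H(V)}T\right),$$

with constants depending only on $\alpha$.

*Proof.* Combine Theorem 1, for $\eta=B/D$, with Theorem 2. Here $H(\kappa V)\ge H(V)/2$ and $H(V)\le\sqrt{DT}\le T$. ∎

These results have three consequences.

*1) Required capacity:* For $g>0$, $b\le D$, $K\le D/2$, and $T\ge D/g^2$, the corollary reads

$$\Delta^\star(T)=\Theta\left(\frac DT\left[1+\min\left\{\frac1{Kg},\frac{b^2}{K^2g}\right\}\right]\right).$$

In this range, the rate of unlimited capacity is attained if and only if $K=\Omega(\min\{1/g,\,b/\sqrt g\})$.

*2) Exponent:* For $g=0$ and fixed $b>0$ and $d_{\max}$, Theorems 1 and 2 give $\Delta^\star(T)=\Theta(T^{-1/2})$ at every $K\le d_{\max}$. The exponent stays at $1/2$ as slots are added, and it jumps to $1$ at $K=d_{\max}+1$.

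*3) Required fallbacks:* Let $\gamma=0$, $K\le D/2$, and $T\ge D$. By (3), guaranteeing $\mathrm{PeakGap}(T)\le A/T$ with $A<(c/2)\sqrt{VT}$ requires $\tau\ge c\min\{1,V/(2A)\}$. For $b^2\ge K$ and large $T$, the rate $\mathcal O(D/T)$ thus requires fallbacks in a fraction $\Omega(1/K)$ of the rounds. At the logarithmic capacity of [1], this fraction is $\Omega(1/\ln(T/d_{\max}))$, although unlimited capacity needs no fallbacks on the same data.

### D. Suboptimality of Proxy Delays

**Proposition 1.** In the setting of Theorem 2, let $K\le D/4$. For proxy-delay policies, the bound (3) holds with $\kappa V$ replaced by

$$V_{\rm proxy}=\frac DK\min\{1,b^2\}.$$

*Proof.* See Appendix D.

For $b=1$, we have $V_{\rm proxy}=KV$. Proxy-delay policies then need order $1/g$ slots where clustered tracking needs order $1/\sqrt g$. No choice of $F$ or of the threshold update removes this difference.

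## VI. Theoretical Results under Stochastic Delays

Under stochastic delays, a policy may favor rounds with early feedback, and it may occasionally observe a long stretch in full. Neither possibility changes the dependence on $g$ and $T$.

**Theorem 3.** Under Assumption 2(b), fix $\alpha$, $b>0$, $K$, and a known $G$. If $G(K)=0$, then $\Delta^\star(T)=\mathcal O(1/T)$ for all $g\ge0$. If $G(K)>0$, then for all sufficiently small $g\ge 0$ and all sufficiently large $T$,

$$\Delta^\star(T)=\Theta\left(\min\left\{\frac1{gT},\frac1{\sqrt T}\right\}\right).$$

The constants and thresholds depend only on $(\alpha,b,K,G)$.

*Proof.* See Appendix D.

## VII. Conclusion

We have characterized the risk gap of capacity-constrained OCRC when the full set is rationed. The value of a tracking slot depends on the margin, the fallback budget, and the burst size. When bursts are small, slots are best spent on consecutive rounds.

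Some questions remain open. For $D/2<K<D$, our bounds differ by the factor $\kappa$ inside $H$. Under stochastic delays, we have not determined the dependence on $K$ and $G$. Finally, the lower bounds use a graded loss, and we have not established them for binary miscoverage.

## Appendix A: Proof of Theorem 1

The predictions of F-OCRC do not depend on the delays, so one argument covers both delay models. Fix a prefix, let $J$ be the number of complete frames in it, and set $\Sigma_J=\sum_{j\le J}\Lambda_j$. The remaining rounds contribute at most $D$ in absolute value, so we may assume that $J\ge1$.

The losses of frame $j$ are determined by $\zeta_j$, by $(\mathcal M_i,\zeta_i)_{i\le j-2}$, and by $(\chi_i)_{i\le j-1}$. They are therefore independent of the weights of frame $j$. Since $\mathbb Ew_t=1$, we obtain

$$\mathbb E\Sigma_J=\mathbb E\sum_{t\le JD}(L_t-\alpha). \tag{A-1}$$

### A. Bounding the Range of the Iterates

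Define the backlog by $Q_0=0$ and $Q_t=(Q_{t-1}+x_t+\gamma)_+$. By (1), we have $0\le Q_t\le b$. Let

$$z_t=Q_t-Q_{t-1}-\gamma=\max\{x_t,-Q_{t-1}-\gamma\},$$

so that $x_t\le z_t$ and $|z_t|\le1$. Define

$$Z_j=\sum_{t\in I_j}w_t\big[(1-\zeta_j)z_t-\zeta_j\alpha\big].$$

If $r_j\ge B$, then $\Lambda_j\le Z_j$. If $r_j<0$, the outputs are empty and $\Lambda_j\ge0$. In all cases $|\Lambda_j|\le4D$ and $r_j=\eta\Sigma_{j-2}$, where $\Sigma_{-1}=\Sigma_0=0$.

Considering the last frame $i\le J$ with $r_i\ge0$, and the last one with $r_i<B$, we get

$$-8D\le\Sigma_J\le\frac B\eta+8D+\max_{0\le i\le J}\sum_{j=i+1}^JZ_j. \tag{A-2}$$

### B. Bounding the Sampling Variance

Let $Z_j'=\sum_{t\in I_j}w_tz_t$. This quantity is deterministic if $K\ge D$. For $K<D$, we use $k\ge K/3$ and distinguish three cases.

- For $K\ge2$ with scattered tracking, sampling without replacement gives $\operatorname{Var}Z_j'\le D^2/k\le3DV$.
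- For $K\ge2$ with clustered tracking, $\mathcal M_j$ is a union of at most two intervals, and the increments of $Q_t$ telescope on each. Thus $|Z_j'+\gamma D|\le2bD/k$, and $\operatorname{Var}Z_j'\le36DV$.
- For $K=1$, we have $\mathbb E(Z_j')^2\le4D^2\min\{1,(b+\gamma)^2\}\le8DV+8D^2\gamma$.

Since $|Z_j|\le4D$ and $|\mathbb EZ_j'|\le D$, conditioning on $\zeta_j$ yields

$$\operatorname{Var}Z_j\le\mathbb E(Z_j-\mathbb EZ_j')^2\le\sigma^2:=36DV+25D^2g.$$

Moreover, $(1-\tau)\gamma+\tau\alpha\ge\max\{\gamma,\tau\alpha\}\ge\alpha g/2$. Telescoping therefore gives

$$\sum_{j=i+1}^J\mathbb EZ_j\le b-(J-i)D\alpha g/2. \tag{A-3}$$

### C. Overall Bound

Let $0<\lambda\le\alpha/(100D)$ and $U_j=Z_j-\mathbb EZ_j-\lambda\sigma^2$. We have $|Z_j-\mathbb EZ_j|\le5D$, and $e^u\le1+u+u^2$ for $u\le1$. Hence $\mathbb Ee^{\lambda U_j}\le1$.

The variables $U_j$ with even $j$ are independent. Sum them backward from $J$. By the maximal inequality for nonnegative supermartingales, the largest partial sum exceeds $u\geq0$ with probability at most $e^{-\lambda u}$, so its mean is at most $1/\lambda$. The same holds for odd $j$. Together with (A-3), this gives

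$$\mathbb E\max_i\sum_{j=i+1}^JZ_j\le\frac2\lambda+b+T\left(36\lambda V-\frac{\alpha g}4\right)_+. \tag{A-4}$$

If $V=0$, take $\lambda=\alpha/(100D)$ and $H'=0$. Otherwise, take

$$H'=\min\left\{\frac{144V}{\alpha g},\sqrt{VT}\right\},\qquad\lambda=\min\left\{\frac\alpha{100D},\frac1{H'}\right\}.$$

The last term of (A-4) is zero when $H'$ equals its first argument, and it is at most $36H'$ otherwise. Thus (A-4) is at most $b+200D/\alpha+38H'$. Since $H'\le144H(V)/\alpha$, the theorem follows from (A-1) and (A-2). ∎

## Appendix B: Tools for the Lower Bounds

We work in Example 1, and we set

$$\alpha_0=\min\{\alpha,1-\alpha\},\qquad\beta=\frac{1-\alpha}2,\qquad\delta=\frac{\beta^2}{400}.$$

A *plain policy* on $n$ rounds obeys the capacity constraint, outputs only $\emptyset$ or $\{*\}$, and receives $x_t$ as its feedback whatever it outputs. Let $N$ count its empty outputs. Its total excess loss is

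$$Z=\sum_{t=1}^nx_t+U,\qquad U=\sum_{t:\,\mathcal C_t=\emptyset}(1-\alpha-x_t). \tag{B-1}$$

Every policy has a *plain version*, which simulates it and replaces each fallback by $\emptyset$. The simulation is possible because $x_t$ determines the label. The total losses of the two policies differ by at most the number of fallbacks.

### A. Repeating a Hard Window

A *patch* is a vector in $[-\alpha,1-\alpha]^n$ for which the sum of $x_t+\gamma$ is at most $b/2$ on every interval, and at most $0$ on the whole vector. Any concatenation of patches, padded with entries $-\gamma$, is admissible. Indeed, an interval covers at most two patches partially.

**Lemma B-1.** Let $n\le T$, and fix a family of distributions on patches of length $n$. Suppose that every plain policy has $|\mathbb EZ|\ge h$ under some member of the family. If $\tau<h/(4n)$, then every policy with budget $\tau$ has $T\,\mathrm{PeakGap}(T)\ge h/4$ on some admissible sequence.

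*Proof.* Suppose that a policy has $T\,\mathrm{PeakGap}(T)<h/4$ on all admissible sequences. We draw $\lfloor T/n\rfloor$ independent patches, choosing their distributions in order.

Once the earlier distributions are fixed, the policy acts on the next window as a randomized policy for $n$ rounds. The earlier patches and their delays become part of its internal randomness. Choose a distribution under which its plain version has $|\mathbb EZ|\ge h$.

The expected excess loss of the policy itself on this window is a difference of two prefix sums, so it is at most $h/2$ in absolute value. The window therefore contains at least $h/2$ fallbacks in expectation. The total is at least $\lfloor T/n\rfloor h/2\ge Th/(4n)>\tau T$, which contradicts the budget. ∎

The lemma also holds within the class of proxy-delay policies. This class is preserved by restriction to a window and by passing to the plain version.

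### B. A Three-Point Inequality

Let $\xi=(\xi_1,\dots,\xi_M)$ have i.i.d. entries with density

$$f(u)=\tfrac{315}{256}(1-u^2)^4\,\mathbb 1\{|u|<1\}.$$

Let $\nu:\mathbb R^M\to\mathbb R^n$ be linear, with $|\nu_t(\xi)|\le\alpha_0/4$ on $[-1,1]^M$. For $0<\epsilon\le\alpha_0/8$ and $\gamma\le\delta\epsilon$, define three distributions by

$$P_i:\quad x_t=-\gamma-i\epsilon+\nu_t(\xi),\qquad i\in\{0,1,2\}. \tag{B-2}$$

Under each of them, $-\alpha\le x_t\le\beta$.

Fix a plain policy, and let $\omega$ collect its randomness and the delays. For $y\in\mathbb R^M$, the *reference run* is the run with randomness $\omega$ on the data $-\gamma+\nu_t(y)$, clipped to $[-\alpha,1-\alpha]$. A *mask* is a measurable map $v=v(\omega,y)\in\mathbb R^M$ with two properties:

1. Each $v_m$ depends on $y$ only through $y_1,\dots,y_{m-1}$.
2. We have $\nu_t(v)=\epsilon$ for every round $t$ whose feedback reaches the reference run before its last prediction.

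Under $P_i$, we evaluate the mask at the solution $y$ of $y+iv(\omega,y)=\xi$. By the first property, this solution exists and is unique.

**Lemma B-2.** If a mask satisfies

$$P_1\Big[\sum_mv_m^2>\tfrac1{12}\Big]+512\,\mathbb E_1\sum_mv_m^4\le\frac\epsilon4, \tag{B-3}$$

then $\max_i|\mathbb E_iZ|\ge\delta\epsilon n$.

*Proof.* We proceed in four steps.

*1) Change of variables:* Under $P_i$, linearity gives $x_t=-\gamma+\nu_t(y)$ at every round covered by the second property. By induction over time, the actual run and the reference run make the same predictions. Hence $N$ is the same function of $(\omega,y)$ for all three values of $i$. Given $\omega$, the first property shows that $y$ has density

$$f_i(y)=\prod_mf\big(y_m+iv_m(\omega,y)\big).$$

*2) Comparison of densities:* Write $\xi=y+v$, as under $P_1$, and define

$$\psi(u)=(1-u)^{-2}+(1+u)^{-2},\qquad W=\sum_mv_m^2\psi(\xi_m).$$

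If $f_1(y)>0$ and $W\le1/2$, then all the points $\xi_m\pm v_m$ lie in $(-1,1)$, and

$$\frac{f_0f_2}{f_1^2}=\prod_m\left[\left(1-\frac{v_m^2}{(1-\xi_m)^2}\right)\left(1-\frac{v_m^2}{(1+\xi_m)^2}\right)\right]^4\ge(1-W)^4\ge\frac1{16}.$$

Since $0\le N\le n$, the Cauchy–Schwarz inequality over $(\omega,y)$ yields

$$\mathbb E_1N\le4\sqrt{\mathbb E_0N\cdot\mathbb E_2N}+nP_1[W>1/2]. \tag{B-4}$$

*3) The exceptional event:* Direct integration gives $\mathbb E(1\pm\xi_m)^{-2}=3/2$ and $\mathbb E(1\pm\xi_m)^{-4}=63/8$. Thus $\mathbb E\psi(\xi_m)=3$ and $\mathbb E\psi(\xi_m)^2\le32$.

Under $P_1$, the entry $v_m$ is determined by $\omega,\xi_1,\dots,\xi_{m-1}$. Therefore $W-3\sum_mv_m^2$ is a sum of martingale differences, with second moment at most $32\,\mathbb E_1\sum_mv_m^4$. This sum exceeds $1/4$ whenever $W>1/2$ and $\sum_mv_m^2\le1/12$. Chebyshev's inequality and (B-3) give $P_1[W>1/2]\le\epsilon/4$.

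*4) Contradiction:* Suppose that $|\mathbb E_iZ|<\delta\epsilon n$ for all $i$. By (B-1), we have $\mathbb E_iU=n(\gamma+i\epsilon)+\mathbb E_iZ$, and so

$$\mathbb E_0U\le2\delta\epsilon n,\qquad\mathbb E_1U\ge(1-\delta)\epsilon n,\qquad\mathbb E_2U\le(2+2\delta)\epsilon n.$$

Since $\beta N\le U\le N$, dividing (B-4) by $\epsilon n$ gives

$$1-\delta\le\frac4\beta\sqrt{5\delta}+\frac14=\frac1{\sqrt5}+\frac14.$$

This is false, because $\delta\le1/1600$. ∎

### C. Choice of Parameters

Each application below specifies a number $V'>0$ and uses

$$\epsilon=\max\left\{\frac{5g}\delta,\sqrt{\frac{V'}T}\right\},\qquad\frac{V'}{2\epsilon^2}\le n\le\frac{V'}{\epsilon^2}. \tag{B-5}$$

These choices ensure that $n\le T$, $\gamma\le\delta\epsilon$, $\tau<\delta\epsilon/4$, and $V'/\epsilon\ge\delta H(V')/5$.

Suppose that $\epsilon\le\alpha_0/8$, that (B-2) produces patches, and that every plain policy has a mask satisfying (B-3). Lemmas B-1 and B-2, with $h=\delta\epsilon n$, then give

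$$T\,\mathrm{PeakGap}(T)\ge\frac{\delta V'}{8\epsilon}\ge\frac{\delta^2}{40}H(V') \tag{B-6}$$

on some admissible sequence.

## Appendix C: Proof of Theorem 2

We assume that $g<\alpha(1-\alpha)/32$, so that $\gamma\le\alpha/2$. We bound $T\,\mathrm{PeakGap}(T)$ separately for the three terms of (3).

### A. The Delay Term

Let $n=\min\{D,T\}$, and consider the patches $x\equiv-\alpha$ and $x\equiv-\gamma$. No feedback from the window precedes its last prediction, so $\bar N=\mathbb EN$ is the same for both. The corresponding values of $\mathbb EZ$ are

$$\bar N-\alpha n\qquad\text{and}\qquad\bar N-\alpha n+(n-\bar N)(\alpha-\gamma).$$

If the first is at most $\beta n$ in absolute value, then $n-\bar N\ge\beta n$, and the two values differ by at least $\alpha\beta n/2$. In either case, one of them is at least $h=\alpha\beta n/4$ in absolute value. Lemma B-1 gives the bound $\alpha\beta\min\{D,T\}/16$.

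### B. The Burst Term

If $b<1$, the delay term dominates. Otherwise, let $m=\min\{\lfloor b\rfloor,T\}$. Alternate bursts of $m$ rounds with $x_t=1-\alpha$ and pauses of $\lceil2m/\alpha\rceil$ rounds with $x_t=-\alpha$, starting with a burst.

The sum of $x_t+\gamma$ is at most $m$ on a burst and at most $-m$ on a pause, so the sequence is admissible. Its period is at most $4m/\alpha$, so it contains at least $\alpha T/(8m)$ complete bursts.

During a burst, every output other than a fallback has loss $1$. If $T\,\mathrm{PeakGap}(T)<\beta m/2$, each complete burst must contain at least $\beta m$ fallbacks in expectation. The total is then at least $\alpha\beta T/8>\tau T$, a contradiction. This gives the bound $\beta m/2$.

### C. The Capacity Term

We may assume that $K<D$ and $b>0$. We need noise that satisfies (1) with certainty, yet conceals a shift of any $K$ entries of a frame.

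**Lemma C-1.** For $\ell\ge2$, the zero-sum subspace of $\mathbb R^\ell$ has an orthonormal basis with the following property. Every combination with coefficients in $[-1,1]$ has entries bounded by $6$ and prefix sums bounded by $3\sqrt\ell$ in absolute value.

*Proof.* Starting from $\{1,\dots,\ell\}$, recursively split each interval of length $m\ge2$ into parts of lengths $p=\lfloor m/2\rfloor$ and $q=\lceil m/2\rceil$. Associate with it the vector equal to $\sqrt{q/(pm)}$ on the first part, to $-\sqrt{p/(qm)}$ on the second, and to zero elsewhere.

These $\ell-1$ vectors are orthonormal, and each has zero sum. Each has entries bounded by $\sqrt{2/m}$ and prefix sums bounded by $\sqrt m/2$. Only intervals containing $t$ contribute to the entry or the prefix sum at $t$. They form a chain in which each length is at most $2/3$ of the previous one. Both claims follow from $\sum_{r\ge0}(2/3)^{r/2}<6$. ∎

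*1) The noise:* The window consists of $J$ frames of length $D$. If $K\le D/2$, partition each frame into blocks with lengths in $[2K,4K)$. Otherwise, let each frame be a single block. Let $\nu(\xi)$ be the combination of the basis vectors of all blocks with coefficients $s\xi_m$, ordered frame by frame, where

$$s=\frac{\alpha_0}{24}\min\left\{1,\frac b{\sqrt K}\right\}.$$

Then $|\nu_t|\le6s\le\alpha_0/4$. The total sum is zero, and every interval sum is at most $6s\sqrt{4K}\le b/2$. Hence (B-2) produces patches.

*2) The mask:* In the reference run, let $\mathcal T_j=I_j\cap\mathcal K^+_{jD}$, so that $|\mathcal T_j|\le K$. No feedback from frame $j$ arrives before the end of round $jD$. Consequently, $\mathcal T_j$ contains every round of frame $j$ that is ever observed. Moreover, it depends only on $\omega$ and on the coordinates of $y$ from earlier frames.

Consider a block of length $\ell$ that contains $a$ rounds of $\mathcal T_j$. Let $\phi$ equal $1$ on these rounds and $-a/(\ell-a)$ on the rest of the block. It has zero sum, and

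$$\|\phi\|_2^2=\frac{a\ell}{\ell-a}\le\frac{2a}\kappa.$$

Let $v$ consist of the basis coefficients of $\epsilon\phi/s$ in all blocks. Then $\nu_t(v)=\epsilon$ on every $\mathcal T_j$, so $v$ is a mask. Since $s^2=\alpha_0^2KV/(576D)$, the sum of $v_m^2$ over one frame is at most

$$\theta=\frac{2K\epsilon^2}{\kappa s^2}=\frac{D\epsilon^2}{12V'},\qquad\text{where }V'=\frac{\alpha_0^2\kappa V}{13824}.$$

*3) The parameters:* Choose $\epsilon$ as in (B-5). If $V'/\epsilon<16D$, then $H(\kappa V)$ is at most a constant times $D$, and the delay term suffices.

Otherwise, $\epsilon\le V'/(16D)\le\alpha_0/8$. Take $J=\lfloor V'/(D\epsilon^2)\rfloor\ge1$, so that $n=JD$ satisfies (B-5). With certainty, we have

$$\sum_mv_m^2\le J\theta\le\frac1{12},\qquad512\sum_mv_m^4\le512J\theta^2\le\frac{4D\epsilon^2}{V'}\le\frac\epsilon4.$$

Thus (B-3) holds, and (B-6) gives a constant times $H(\kappa V)$.

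### D. Overall Bound

Taking the largest of the three bounds proves (3).

For (4), use the same noise with $\gamma=0$, $\epsilon=\sqrt{V'/T}$, and $n=D\lfloor T/D\rfloor$. Pad the sequence with zeros. For small enough $c$, the hypothesis $c\kappa VT\ge D^2$ implies $V'/\epsilon=\sqrt{V'T}\ge4D/\delta\ge16D$, so (B-3) holds as above. Applying Lemma B-2 to the plain version of the policy shows that some admissible sequence has

$$T\,\mathrm{RiskGap}(T)\ge\frac\delta2\sqrt{V'T}-D-\tau T\ge\frac\delta4\sqrt{V'T}-\tau T.\qquad∎$$

## Appendix D: Proofs of Proposition 1 and Theorem 3

### A. A Mask Built from Lost Rounds

Let $b>0$ and $s=\min\{\alpha_0/8,b/4\}$. Take $M=n-1$ and

$$\nu_t(\xi)=s(\xi_t-\xi_{t-1}),\qquad\xi_0=\xi_n=0.$$

Entries and interval sums are bounded by $2s$, and the total sum is zero. Hence (B-2) produces patches.

Suppose that, for every plain policy under consideration, some rounds of the reference run can be *marked* so that the following hold.

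1. The feedback of a marked round is never received.
2. Whether $t$ is marked depends only on $\omega$ and $y_1,\dots,y_{t-1}$.
3. The $m$th stretch of unmarked rounds, which may be empty, has length at most $\Gamma_m$. Here $\Gamma_1,\Gamma_2,\dots$ are i.i.d. nonnegative integers determined by $\omega$, with $\mathbb E\Gamma_1^6\le q$.

**Lemma D-1.** Let $V'=s^2/(24q)$, and choose $\epsilon$ as in (B-5). If $\epsilon\le s^2/280$ and $\epsilon^2\le V'$, then (B-6) holds.

*Proof.* Take $n=\lfloor V'/\epsilon^2\rfloor$ and $v_0=0$. For $1\le t<n$, set $v_t=0$ if $t$ is marked, and $v_t=v_{t-1}+\epsilon/s$ otherwise. Then $\nu_t(v)=\epsilon$ at every unmarked $t<n$. The feedback of round $n$ cannot precede the last prediction, so $v$ is a mask.

The rounds $1,\dots,n-1$ contain at most $n$ stretches. Therefore,

$$\sum_tv_t^2\le\frac{\epsilon^2}{s^2}\sum_{m\le n}\Gamma_m^3,\qquad\sum_tv_t^4\le\frac{\epsilon^4}{s^4}\sum_{m\le n}\Gamma_m^5.$$

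Because $\Gamma_m$ is a nonnegative integer, its third and fifth moments are at most $q$. The event $\sum_tv_t^2>1/12$ requires $\sum_{m\le n}\Gamma_m^3>2qn$, which has probability at most $1/(qn)$ by Chebyshev's inequality. The left side of (B-3) is thus at most

$$\frac1{qn}+\frac{512qn\epsilon^4}{s^4}\le\frac{(48+22)\epsilon^2}{s^2}\le\frac\epsilon4.\qquad∎$$

### B. Proof of Proposition 1

The delay and burst terms follow from Appendix C, so we may assume that $b>0$. Mark round $t$ if $\bar d_t<d_{\max}$. The first two conditions hold because the proxy delays are part of $\omega$.

Since $F$ is nonincreasing, we have $p:=F(d_{\max})\le K/d_{\max}\le2K/D\le1/2$. Extend the proxy delays to an infinite i.i.d. sequence, and let $\Gamma_m$ be the lengths of its unmarked stretches. They are i.i.d., with $\Pr[\Gamma_m\ge a]=p^a$. Hence

$$\mathbb E\Gamma_1^6\le\sum_{a\ge1}a^6p^a\le q:=\frac{C_0K}D,\qquad C_0=4\sum_{a\ge1}a^62^{-a}.$$

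Then $V'=s^2D/(24C_0K)$ is at least $V_{\rm proxy}$ times a constant that depends only on $\alpha$.

If $V'/\epsilon<16D$, the delay term suffices. Otherwise $\epsilon\le V'/(16D)$, which implies both $\epsilon\le s^2/280$ and $\epsilon^2\le V'$. Lemma D-1 completes the proof, after decreasing $c$ if necessary. ∎

### C. Proof of Theorem 3

The upper bounds follow from Theorem 1 with $\eta=B/D$. If $G(K)=0$, all delays are at most $K-1$, so we apply that theorem with $D=K$ and $V=0$.

For the lower bound, let $G(K)>0$. Extend the delays to an infinite i.i.d. sequence, and split time into cells of $K+1$ rounds. Call a cell *congested* if all its delays are at least $K$. Cells are congested independently, each with probability $G(K)^{K+1}>0$.

Consider a congested cell $\{u+1,\dots,u+K+1\}$ contained in the window. At least one of its rounds is absent from $\mathcal K^+_{u+K+1}$, and we mark the first such round. No feedback from this cell is due before the end of round $u+K+1$. Hence the feedback of the marked round is lost. For the same reason, the mark depends only on $\omega$ and on feedback from rounds up to $u$, and so only on $\omega,y_1,\dots,y_u$.

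Let $E_m$ count the cells after the $(m-1)$th congested cell, up to and including the $m$th, with $E_1$ counted from the start. These variables are i.i.d. geometric. The $m$th unmarked stretch has length at most $\Gamma_m=(K+1)(E_m+1)$, and $q=\mathbb E\Gamma_1^6$ is finite.

Thus $V'$ is a positive constant depending only on $(\alpha,b,K,G)$. The conditions of Lemma D-1 hold for all sufficiently small $g$ and all sufficiently large $T$. The bound (B-6) then shows that $T\Delta^\star(T)$ is at least a constant times $\min\{1/g,\sqrt T\}$. ∎
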